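# Every differentially private mechanism can be made private in distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mechanism is (ϵ, δ)-differentially private *in distribution* if, with probability 1 − δ, its output has privacy loss at most ϵ against all neighbors of the database at once. Canard and Olivier proposed this notion as a general way to prove (ϵ, δ)-differential privacy, and asked whether the two are equivalent. They are not literally equivalent, and a union bound multiplies δ by the number of neighbors, which is often infinite.

We prove that they become equivalent after a small repair. Every (ϵ, δ)-differentially private mechanism on at most n records is within total variation 2nδ of one that is (ϵ + η, O(nδ/η))-differentially private in distribution, for all 0 < η ≤ 1. Nothing depends on the universe of records or on the output space. The factor n becomes n² if the loss is bounded on both sides, and these factors become $n^k$ and $n^{2k}$ for all groups of a fixed size k. All these exponents are optimal.

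As a consequence, sums of vectors in dimension p can be released privately in distribution with error about $\sqrt p$, whereas noise that depends only on the sum has error of order p. The repaired mechanisms can also be made stable against an adversary who sees their random coins before editing the database.

## 1 Introduction

### 1.1 Context and related work

Differential privacy [9] is mostly used in its approximate form [8], which is often explained as "ϵ-differential privacy, except with probability δ". Canard and Olivier [5] turn this explanation into a definition, called *differential privacy in distribution*. Each database x must have one set $E_x$ of outputs, of probability at least 1 − δ, on which the privacy loss is at most ϵ against every neighbor of x. A two-sided version appeared earlier as *probabilistic differential privacy* [19, 12].

The authors of [5] show that their notion implies (ϵ, δ)-differential privacy, and use it to analyze Gaussian and instance-based noise. They suggest that it underlies possibly all proofs of approximate privacy, and leave the converse open.

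The difficulty is the order of quantifiers. For one fixed pair of neighbors, approximate privacy gives a loss of at most 2ϵ except with probability O(δ/ϵ) [14]. But the exceptional set depends on the neighbor, and these sets can cover all outputs. An example of Götz et al. [12], recalled as Example 4, shows in this way that the literal converse is false. This leaves the question of whether approximate privacy allows anything that privacy in distribution does not.

Existing ways of removing δ apply in other settings. The purification of Lin et al. [17] needs δ to be small in terms of the size or dimension of the output space. A randomizer acting on a single record can be made pure at a constant factor in ϵ [3, 6]. Ghazi et al. [11] correct the likelihoods of a private mechanism, but only on average over a fixed product distribution of databases. To our knowledge, no earlier result gives privacy in distribution on every database at a cost independent of the universe and the output space.

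Our construction borrows two ideas. The first is to inspect only subsets of the database, as is done for real-valued queries in [7, 18]. The second is to regularize by weighted minima and maxima, as in [20, 16]. We apply both to the likelihood of each output, viewed as a function of the database.

### 1.2 Details on our contributions

Suppose that all databases within distance k are to be handled at once. Put m = k for the one-sided notion of [5], and m = 2k for the two-sided notion.

- **Every mechanism can be repaired** (Theorem 8). For fixed k and ϵ ≤ 1, a change of $O(n^m\delta)$ in total variation gives privacy in distribution with almost the same ϵ. The repair is explicit. It takes expected polynomial time if the mechanism can be sampled and its densities evaluated. Theorem 12 treats the model where records are replaced.
- **The cost is optimal** up to a factor $2^{O(m)}$ (Theorem 13, Corollary 14). For constant ϵ, the usual rule δ ≪ 1/n is exactly what the one-sided guarantee requires. The two-sided guarantee requires δ ≪ 1/n².
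- **Instance-based noise is necessary and sufficient in high dimension** (Theorem 16). Privacy in distribution is compatible with the accuracy of the Gaussian mechanism, up to a logarithmic factor. For sums of vectors, this is possible only if the noise looks at the records themselves.
- **The repair gives guarantees that the original mechanism may lack** (Theorem 17). The additive δ disappears from the probability of guessing a record. Moreover, for small kϵ and most values of the coins, no edit of k records changes the output.

### 1.3 Organization of the paper

Section 2 fixes the definitions. Section 3 presents the repair, Section 4 its optimality, and Section 5 its applications. Proofs that are not in the body are in the appendix.

## 2 Differential privacy

### 2.1 Databases and neighbors

Let U be an arbitrary set of records. Records may carry identifiers, so values can repeat.

**Definition 1** A *database* is a subset of U with at most n elements. The distance $d(x,x')$ is the size of the symmetric difference of x and x′. Databases at distance 1 are *neighbors*.

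When we refer to the *replacement model*, databases are instead the elements of $U^n$, and d is the Hamming distance.

### 2.2 (ϵ, δ)-differential privacy

For a mechanism $\mathcal A$, we write $g_x$ for the density of $\mathcal A(x)$ with respect to a fixed σ-finite measure on the range R. This covers discrete and continuous outputs. We put $u_+=\max(u,0)$, and take ϵ, δ > 0 in all theorems.

**Definition 2** ([8]) The mechanism $\mathcal A$ is *(ϵ, δ)-differentially private* if $\int (g_x-e^{\epsilon}g_{x'})_+\le\delta$ for all neighbors x, x′.

This is equivalent to the usual condition on events. Summing along a shortest path gives group privacy: if $d(x,x')\le j$, then

$$\int (g_x-e^{j\epsilon}g_{x'})_+\le \delta_j:=\delta\sum_{i=0}^{j-1}e^{i\epsilon}.\tag{1}$$

### 2.3 Privacy in distribution and brackets

**Definition 3** The mechanism $\mathcal A$ is *(ϵ, δ)-differentially private in distribution at radius k* if every database x has a measurable set $E_x\subset R$ such that:

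1. $\mathbb P(\mathcal A(x)\notin E_x)\le\delta$;
2. $g_x(y)\le e^{\epsilon d(x,x')}g_{x'}(y)$ for all $y\in E_x$ and all x′ with $d(x,x')\le k$.

This is the *one-sided* notion. The *two-sided* notion also requires $g_{x'}(y)\le e^{\epsilon d(x,x')}g_x(y)$ in condition 2.

The radius is 1 unless stated otherwise. We then recover the definitions of [5] and [19, 12] respectively.

**Example 4** (after [12]) Let n = 1 and let U be finite. Output a uniform element of $U\setminus x$. This mechanism is (0, 1/|U|)-differentially private. However, each output y on the empty database is impossible for the neighbor {y}. Definition 3 therefore fails for every ϵ and every δ < 1.

Our repair achieves the following property, from which the other guarantees follow.

**Definition 5** The mechanism $\mathcal A$ has *two-sided (ϵ, w)-brackets at radius k* if every database x has measurable functions $0\le a_x\le b_x$ with $\int(b_x-a_x)\le w$ such that, pointwise,

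$$e^{-\epsilon d(x,x')}\,a_x\ \le\ g_{x'}\ \le\ e^{\epsilon d(x,x')}\,b_x\qquad\text{whenever } d(x,x')\le k.$$

For *one-sided* brackets, the right inequality is required only for x′ = x.

**Proposition 6** *One-sided (resp. two-sided) (ϵ, w)-brackets imply one-sided (resp. two-sided) $(\epsilon+\eta,\ w/(1-e^{-\eta}))$-differential privacy in distribution at the same radius, for every η > 0.*

**Proof** Take $E_x=\{b_x\le e^\eta a_x\}$. Outside this set we have $b_x-a_x\ge(1-e^{-\eta})b_x\ge(1-e^{-\eta})g_x$, which gives condition 1. On this set, for $1\le j=d(x,x')\le k$,

$$g_x\le b_x\le e^\eta a_x\le e^{\eta+j\epsilon}g_{x'}.$$

In the two-sided case we also have $g_{x'}\le e^{j\epsilon}b_x\le e^{j\epsilon+\eta}a_x\le e^{j\epsilon+\eta}g_x$. ■

**Remark 7** Probabilistic privacy is not preserved by post-processing [21]. Brackets are preserved by any post-processing kernel that has a density: integrate their inequalities against the kernel.

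## 3 Repairing a differentially private mechanism

### 3.1 Main theorem

From now on, **m = k in the one-sided case and m = 2k in the two-sided case**. Set

$$\Delta_m=\sum_{j=1}^m\binom nj\delta_j.$$

Thus $\Delta_1=n\delta$, and $\Delta_2\le 2n^2\delta$ when ϵ ≤ 1.

**Theorem 8** *Let $\mathcal A$ be (ϵ, δ)-differentially private, and suppose that $\Delta:=\Delta_m\le 1/5$. There is a mechanism $\mathcal A'$ with the same range such that:*

1. *$\mathcal A'(x)$ and $\mathcal A(x)$ are within total variation 2Δ for every x;*
2. *$\mathcal A'$ has (ϵ, 5Δ)-brackets at radius k.*

*In particular, $\mathcal A'$ is (ϵ + η, 10Δ/η)-differentially private in distribution at radius k for every 0 < η ≤ 1.*

A database may have infinitely many nearby supersets, but it has few nearby subsets, and two nearby databases always share one. We use these shared subsets to make the densities agree.

Fix θ ≥ 0. For a family $\varphi=(\varphi_z)$ of nonnegative functions indexed by sets, define pointwise

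$$(L_k\varphi)_x=\min_{z\subset x,\ |x\setminus z|\le k}e^{\theta|x\setminus z|}\varphi_z,\qquad (M_k\varphi)_x=\max_{z\subset x,\ |x\setminus z|\le k}e^{-\theta|x\setminus z|}\varphi_z.$$

The choice z = x is allowed, so $L_k\varphi\le\varphi\le M_k\varphi$. We also have $L_kL_k=L_{2k}$.

**Lemma 9** *Let v be a common subset of x and x′ with $|x\setminus v|\le k$ and $|x'\setminus v|\le k$. Put $s=|x\setminus v|+|x'\setminus v|$. Then*

$$e^{-\theta s}(L_k\varphi)_x\le (M_k\varphi)_{x'},\tag{2}$$

$$e^{-\theta s}(L_{2k}\varphi)_x\le (M_kL_k\varphi)_{x'}\le e^{\theta s}(M_{2k}\varphi)_x.\tag{3}$$

**Proof** For (2), use the set v in both the minimum and the maximum. Applying (2) to the family $L_k\varphi$ gives the left half of (3).

For the right half, take any $u\subset x'$ with $|x'\setminus u|\le k$, and put $z=u\cap v$. Then

$$|u\setminus z|\le|x'\setminus v|\le k,\qquad |x\setminus z|\le|x\setminus v|+|x'\setminus u|\le 2k.$$

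So z occurs in both $(L_k\varphi)_u$ and $(M_{2k}\varphi)_x$. Therefore

$$e^{-\theta|x'\setminus u|}(L_k\varphi)_u\le e^{\theta(|u\setminus z|+|x\setminus z|-|x'\setminus u|)}(M_{2k}\varphi)_x\le e^{\theta s}(M_{2k}\varphi)_x.$$

Taking the maximum over u finishes the proof. ■

**Proof of Theorem 8** Take θ = ϵ and φ = g. Put $a=L_m\varphi$ and $b=M_m\varphi$. Define

$$h=M_k\varphi\ \ \text{(one-sided case)},\qquad h=M_kL_k\varphi\ \ \text{(two-sided case)}.$$

These functions are finite minima and maxima, so they are measurable. Apply Lemma 9 with $v=x\cap x'$. It shows that h satisfies the inequalities of Definition 5 with the functions $a_x,b_x$. In particular $a_x\le h_x\le b_x$.

Next we bound the masses. Sum over the proper subsets z of x with $|x\setminus z|\le m$, and use (1):

$$\begin{aligned}\int(g_x-a_x)&\le\sum_z\int\big(g_x-e^{\theta|x\setminus z|}\varphi_z\big)_+\le\Delta,\\ \int(b_x-g_x)&\le\sum_z\int\big(e^{-\theta|x\setminus z|}\varphi_z-g_x\big)_+\le\Delta.\end{aligned}\tag{4}$$

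Hence $\int h_x\in[1-\Delta,1+\Delta]$ for every x. Let $\mathcal A'(x)$ have density $h_x/\int h_x$. Then $a_x/(1+\Delta)$ and $b_x/(1-\Delta)$ are brackets for $\mathcal A'$, with the same ϵ. Their difference has integral at most

$$\frac{1+\Delta}{1-\Delta}-\frac{1-\Delta}{1+\Delta}=\frac{4\Delta}{1-\Delta^2}\le5\Delta.$$

The old and new densities both dominate $a_x/(1+\Delta)$, whose integral is at least 1 − 2Δ. This gives the bound in total variation. The last assertion follows from Proposition 6, since $1-e^{-\eta}\ge\eta/2$. ■

### 3.2 Our repair algorithm

The normalizing constant never has to be computed.

> **Algorithm 1: Repair Algorithm**
>
> Input: database x, mechanism $\mathcal A$, parameters ϵ and k
>
> Output: a sample of $\mathcal A'(x)$
>
> 1. Set $Z=\{z\subset x: |x\setminus z|\le m\}$.
> 2. Draw z uniformly from Z, then draw y from $\mathcal A(z)$.
> 3. Evaluate $g_{u}(y)$ for all $u\in Z$, and compute $h_x(y)$.
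> 4. With probability $h_x(y)/\sum_{u\in Z}g_{u}(y)$, **return** y. Otherwise go to step 2.

**Proposition 10** *Under the assumptions of Theorem 8, Algorithm 1 samples $\mathcal A'(x)$ exactly. In expectation it makes $O((n+1)^{m})$ calls to $\mathcal A$ and $O((n+1)^{2m})$ density evaluations.*

**Proof** Step 4 is well defined because $h_x\le b_x\le\sum_{u\in Z}g_u$. One round returns y with density $h_x(y)/|Z|$, so it succeeds with probability at least $4/(5|Z|)$. Finally, $|Z|\le(n+1)^m$. ■

**Remark 11** The same proof applies to node privacy for labelled graphs on at most n vertices. Read "subset" as "induced subgraph" and count deleted vertices. A graph can have exponentially many neighbors, yet the one-sided repair at radius 1 costs only O(nδ).

### 3.3 The replacement model

In this model the mechanism is not defined on subsets of a database. We supply substitutes for the missing densities, and ϵ can still be preserved.

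**Theorem 12** *In the replacement model, Theorem 8 holds with*

$$\Delta=\sum_{j=1}^m\binom nj\left(\delta_j+\sqrt{j\epsilon\,\delta_j}\right).$$

*It also holds with $\Delta=\Delta_m$ if ϵ is replaced by 2ϵ in the conclusion.*

The proof is in appendix 6.1.

## 4 Optimality of the repair

Call $\mathcal A'$ a *(γ, ϵ′, δ′)-repair* of $\mathcal A$ if it is within total variation γ of $\mathcal A$ on every database and is (ϵ′, δ′)-differentially private in distribution at radius k. The convention on m remains in force.

**Theorem 13** *Let 0 < ϵ ≤ ϵ′ ≤ 1 and m ≤ n. There is an (ϵ, δ)-differentially private mechanism, with finite universe and range, all of whose (γ, ϵ′, δ′)-repairs satisfy*

$$\gamma+\epsilon'\delta'\ \ge\ 10^{-6m}\min\left\{\epsilon',\ \Big(\frac{\epsilon n}{\epsilon' m}\Big)^m\delta\right\}.$$

The construction gives one secret to each group of m individuals. Near a consistent database, one edit affects few secrets, although there are $\binom nm$ of them. The two-sided notion is more expensive because two databases at distance 2k both constrain their midpoint. Details are in appendix 6.2.

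**Corollary 14** *Let ϵ ≤ 1/2 and m ≤ n. Define the cost of a mechanism as the infimum of γ + 2ϵδ′ over its (γ, 2ϵ, δ′)-repairs. For absolute constants c, C > 0, the supremum of the costs of (ϵ, δ)-differentially private mechanisms lies between $c^m$ and $C^m$ times*

$$\min\{\epsilon,\ (n/m)^m\delta\}.$$

**Proof** The lower bound is Theorem 13. Taking δ′ = 1 shows that the cost is at most 2ϵ. It is also at most $22\Delta_m$: use Theorem 8 with η = ϵ if $\Delta_m\le1/5$, and 2ϵ ≤ 1 otherwise. Finally, $\Delta_m\le me^m(en/m)^m\delta$. ■

For example, fix ϵ, k and t, and let $\delta=n^{-t}$ with n → ∞. All mechanisms have one-sided repairs of vanishing cost exactly when k < t. They have two-sided repairs of vanishing cost exactly when 2k < t.

The square root in Theorem 12 is also necessary, unless ϵ is doubled.

**Theorem 15** *Consider the replacement model with k = 1. Let ϵ ≤ 1 and ϵ ≤ ϵ′ < 2ϵ, and put α = ϵ − ϵ′/2. There is an (ϵ, δ)-differentially private mechanism all of whose one-sided (γ, ϵ′, δ′)-repairs satisfy*

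$$\gamma+\alpha\delta'\ge10^{-3}\,\alpha\,\min\{1,\ n\sqrt{\delta/\epsilon}\}.$$

For ϵ′ = 3ϵ/2 and δ ≤ ϵ/n², this has order $n\sqrt{\epsilon\delta}$, which matches Theorem 12.

## 5 Applications

### 5.1 Reducing error with instance-based noise

The one-dimensional Gaussian mechanism is private in distribution [5]. This fails in high dimension at the usual noise level, and no other data-independent noise restores it.

**Theorem 16**

1. *Let ϵ, δ ≤ 1, and let f be a query with values in $\mathbb R^p$ and Euclidean global sensitivity at most 1. There is a two-sided (ϵ, δ)-differentially private in distribution mechanism whose Euclidean error is*
$$O\Big(\epsilon^{-1}\sqrt{p\,\ln(2n/(\epsilon\delta))}\Big)$$
*with probability at least 3/4. In expectation it evaluates f polynomially many times in n.*
2. *Let n ≥ 2. Let each record consist of an integer identifier and a vector in the unit ball of $\mathbb R^p$, and let f be the sum of the vectors. Suppose that $\mathcal A(x)$ has Lebesgue density $G(f(x),\cdot)$ for a measurable function G. If $\mathcal A$ is one-sided (ϵ, 1/4)-differentially private in distribution, and has error at most r with probability at least 3/4 on every database, then*
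$$r+1\ge\tfrac12\min\Big\{\frac p{\epsilon+\ln2},\ n-1\Big\}.$$

Take n = p and constant privacy parameters with δ ≤ 1/4. Noise that depends on the records achieves error $O(\sqrt{p\ln p})$, while noise that depends only on their sum has error Ω(p).

### 5.2 Guessing a record, and adversaries who know the coins

**Theorem 17** *Suppose that $\mathcal A$ has two-sided (ϵ, w)-brackets at radius k, as provided by Theorem 8.*

1. *Fix x. Let X′ be a random database within distance k of x that takes countably many values, each with probability at most π. No observer of $\mathcal A(X')$ guesses X′ with probability more than $e^{k\epsilon}(1+w)\pi$.*
2. *There are random coins ω, independent of the data, and a deterministic map F such that F(x, ω) has the law of $\mathcal A(x)$ for every x. Moreover, for every x, with probability at least $e^{-2k\epsilon}(1-w)$,*
$$F(x',\omega)=F(x,\omega)\quad\text{for all } x' \text{ with } d(x,x')\le k.$$

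Both conclusions can fail without the repair. An (ϵ, δ)-differentially private mechanism may publish a long secret record with probability δ, however small π is. In Example 4, an adversary who knows the coins can always change the output y by inserting y.

Part 2 uses correlated sampling [15, 1], which was applied to private algorithms in [2]. That technique controls one pair of inputs at a time. Brackets give a single event on which the whole ball around x agrees.

### 5.3 A few remarks about the limits of our results

Algorithm 1 needs access to densities, and we do not claim that the first construction in Theorem 12 is efficient. The ordinary privacy guarantee that we obtain for $\mathcal A'$ is (ϵ, 5Δ), which is weaker than the original (ϵ, δ). A factor $2^{O(m)}$ remains in Corollary 14. In the replacement model, we have proved optimality only for the one-sided notion at radius 1, below the factor 2 in ϵ. The repair does not give pure privacy, which is impossible in general [4].

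## 6 Appendix

### 6.1 Proofs for the replacement model

**Lemma 18** *Let $\mathcal G$ be a nonempty family of probability densities with $\int(g-e^\epsilon g')_+\le\delta$ for all $g,g'\in\mathcal G$. Put $\tau=\delta+\sqrt{\epsilon\delta}$. There is a measurable function c ≥ 0 such that, for every $g\in\mathcal G$,*

$$\int(c-g)_+\le\tau\qquad\text{and}\qquad\int(g-e^\epsilon c)_+\le\tau.$$

**Proof** Choose any $g_1\in\mathcal G$. Given $g_1,\dots,g_t$, let $c_t$ be their pointwise minimum. If some $g\in\mathcal G$ has $\int(c_t-g)_+>\tau$, take it as $g_{t+1}$. Otherwise stop.

Each step lowers the integral by more than τ, so $\int c_t\le1-(t-1)\tau$. On the other hand, $\int(g_1-e^\epsilon c_t)_+\le(t-1)\delta$, which gives

$$\int c_t\ge e^{-\epsilon}(1-(t-1)\delta)\ge1-\epsilon-(t-1)\delta.$$

Hence $t-1\le\sqrt{\epsilon/\delta}$, and the process stops. The final $c_t$ satisfies the first inequality by the stopping rule. It satisfies the second because $\int(g-e^\epsilon c_t)_+\le t\delta\le\tau$. ■

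**Proof of Theorem 12** Identify $x\in U^n$ with the set $\{(i,x_i):i\le n\}$. Hamming distance j then corresponds to j deletions and j insertions, so s = 2j in Lemma 9. Put $\varphi_x=g_x$ for full databases.

Let z be obtained by erasing j ≥ 1 coordinates. Any two completions of z are at Hamming distance at most j. By (1), Lemma 18 applies to their densities with parameters $(j\epsilon,\delta_j)$. Let $c_z$ be the resulting function, which depends only on z. Set

$$\theta=\epsilon/2,\qquad \varphi_z=e^{j\epsilon/2}c_z.$$

The two terms indexed by z in (4) become $\int(g_x-e^{j\epsilon}c_z)_+$ and $\int(c_z-g_x)_+$. Each is at most $\delta_j+\sqrt{j\epsilon\delta_j}$. Since $\theta s=\epsilon\, d(x,x')$, the rest of the proof of Theorem 8 is unchanged.

For the second assertion, take θ = ϵ and let $\varphi_z$ be the density of one fixed completion of z. Then (4) follows from (1), and $\theta s=2\epsilon\, d(x,x')$. ■

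### 6.2 Proofs of optimality

Let $\mathcal A$ have finite range. Let $\mathcal A'$ be a (γ, ϵ′, δ′)-repair, with probabilities $g'_x$ and sets $E_x$. Fix 0 < α ≤ 1. An output y is *intact* for x if

$$y\in E_x\qquad\text{and}\qquad e^{-\alpha}g_x(y)<g'_x(y)<e^\alpha g_x(y).$$

Otherwise it is *spoiled* for x.

**Lemma 19** *For every x, the spoiled outputs have $g_x$-mass at most $4(\gamma+\alpha\delta')/\alpha$.*

**Proof** Where the double inequality fails, $|g'_x-g_x|\ge\alpha g_x/2$. Since $\sum_y|g'_x(y)-g_x(y)|\le2\gamma$, these outputs have mass at most 4γ/α. The other spoiled outputs lie outside $E_x$ and satisfy $g_x\le3g'_x$, so their mass is at most 3δ′. ■

We also use an elementary fact. If q, q′ ≤ 1/2 are within a factor $e^\epsilon$ of each other, then so are 1 − q and 1 − q′. Indeed, $q-q'\le(e^\epsilon-1)q'\le(e^\epsilon-1)(1-q)$.

**Proof of Theorem 13**

*Step 1: the databases.* Let $\mathcal B$ be the family of m-element subsets of {1, …, n}, and let $N=\binom nm$. Set

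$$\rho=m+\lceil2m\epsilon'/\epsilon\rceil\le4m\epsilon'/\epsilon,\qquad Q_0=\frac{\epsilon'}\delta\Big(\frac{44\epsilon'}\epsilon\Big)^m,\qquad Q=\lceil\max(2N,Q_0)\rceil.$$

A *table* is an element $s\in\{0,\dots,Q\}^{\mathcal B}$. It defines a database X(s) with the n records $(i,(s_B)_{B\ni i})$. The universe consists of all records of this form.

For any database x, let t(x) be its distance to the nearest X(s). Fix a nearest table s(x) that has as many zero entries as possible. Then s(X(s)) = s.

Suppose that z is obtained from X(s) by deleting the records of one $B\in\mathcal B$. Then t(z) = m, and z determines every entry of s except $s_B$. Hence s(z) is the table s with entry B set to zero.

*Step 2: the mechanism.* Draw μ uniformly from $\{1,\dots,Q\}^{\mathcal B}$. Say that x is *hit* if $s(x)_B=\mu_B$ for some B. Output μ together with a bit. The bit equals 1 with probability 1/2 if x is hit, and with probability $\frac12e^{-\epsilon(\rho-t(x))_+}$ otherwise.

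Let x, x′ be neighbors, so that $|t(x)-t(x')|\le1$. If both values are at least ρ, the two output laws coincide.

Otherwise X(s(x)) and X(s(x′)) are at distance at most 2ρ, so they differ in the records of at most ρ individuals. The two tables can differ at B only if all members of B are among these individuals. Thus exactly one of x, x′ is hit with probability at most $2\binom\rho m/Q$.

For such μ, the two bits are within total variation ϵρ/2 ≤ 2mϵ′. For all other μ, their probabilities are within a factor $e^\epsilon$. The mechanism is therefore (ϵ, δ)-differentially private, because

$$\frac{4m\epsilon'}{Q}\binom\rho m\le\frac{\epsilon'}{Q}\,4^m\Big(\frac{4e\epsilon'}\epsilon\Big)^m\le\delta.$$

*Step 3: conflicting pairs.* Let $\mathcal X$ consist of the databases X(s) with $s\in\{1,\dots,Q\}^{\mathcal B}$, and of those obtained from them by deleting the records of one $B\in\mathcal B$. Then

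$$|\mathcal X|=Q^N+NQ^{N-1}\le\tfrac32Q^N.$$

Fix μ and put y = (μ, 1). For each $s\in\{1,\dots,Q\}^{\mathcal B}$ that agrees with μ at exactly one B, pair x = X(s) with the database z obtained by deleting the records of B. Given μ, each member of a pair determines the other, so the pairs are disjoint. Their number is $N(Q-1)^{N-1}\ge NQ^{N-1}/2$.

In each pair x is hit and z is not. Hence

$$g_x(y)=\tfrac12Q^{-N},\qquad g_z(y)=\tfrac12Q^{-N}e^{-\epsilon(\rho-m)},\qquad 2m\epsilon'\le\epsilon(\rho-m)\le3m.$$

Take α = ϵ′/2, and suppose that y is intact for both x and z. Then

$$g'_x(y)>e^{2m\epsilon'-\epsilon'}g'_z(y)\ge e^{m\epsilon'}g'_z(y).$$

In the one-sided case d(x, z) = k, and this contradicts $y\in E_x$. In the two-sided case, choose $z\subset v\subset x$ at distance k from both. Since $y\in E_x\cap E_z$,

$$g'_x(y)\le e^{k\epsilon'}g'_v(y)\le e^{2k\epsilon'}g'_z(y),$$

which is again a contradiction. So y is spoiled for at least one member of every pair.

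*Step 4: counting.* Sum over the pairs and over the $Q^N$ values of μ. The total spoiled mass over $\mathcal X$ is at least $NQ^{N-1}e^{-3m}/4$. By Lemma 19 it is at most $12Q^N(\gamma+\epsilon'\delta')/\epsilon'$. Using $Q\le2\max(2N,Q_0)$ and $N\ge(n/m)^m$, we obtain

$$\gamma+\epsilon'\delta'\ge\frac{e^{-3m}\epsilon'N}{48Q}\ge\frac{(44e^3)^{-m}}{192}\min\Big\{\epsilon',\ \Big(\frac{\epsilon n}{\epsilon'm}\Big)^m\delta\Big\}.$$

The factor in front is at least $10^{-6m}$. ■

**Proof of Theorem 15** Let U = {1, …, Q} with $Q=\lceil\max(4n,2\sqrt{\epsilon/\delta})\rceil$. Independently for each i ≤ n, draw a uniform ordered pair $(u_i,l_i)$ of distinct elements of U. Put

$$\psi(x)=1-\mathbf 1[\exists i:x_i=u_i]+\mathbf 1[\exists i:x_i=l_i].$$

Output all the pairs, together with a bit that equals 1 with probability $\frac12e^{-\epsilon\psi(x)}$.

Replacing $x_i$ by $x'_i$ changes ψ by at most 1, unless $\{x_i,x'_i\}=\{u_i,l_i\}$. This event has probability at most 4/Q², and on it the bits are within total variation ϵ. Since 4ϵ/Q² ≤ δ, the mechanism is (ϵ, δ)-differentially private.

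Fix an output y whose bit is 1. Consider each x that has $x_i=u_i$ for one i and $x_j\notin\{u_j,l_j\}$ for all j ≠ i. Match it with the neighbor x′ that has $x'_i=l_i$. This gives $n(Q-2)^{n-1}\ge nQ^{n-1}/2$ disjoint pairs of databases, each with $g_x(y)=e^{2\epsilon}g_{x'}(y)$.

If y were intact for both members of a pair, we would have $g'_x(y)>e^{2\epsilon-2\alpha}g'_{x'}(y)=e^{\epsilon'}g'_{x'}(y)$, which is impossible. Summing over y, the total spoiled mass is at least $nQ^{n-1}e^{-2}/4$. Lemma 19, summed over the $Q^n$ databases, gives $\gamma+\alpha\delta'\ge\alpha ne^{-2}/(16Q)$. The result follows from $n/Q\ge\frac18\min\{1,n\sqrt{\delta/\epsilon}\}$. ■

### 6.3 Proofs for the applications

**Proof of Theorem 16** For part 1, put $\delta_0=\epsilon\delta/(40n^2)$. Add independent Gaussian noise to each coordinate of f, with standard deviation $\sigma=2\sqrt{2\ln(2/\delta_0)}/\epsilon$. This is $(\epsilon/2,\delta_0)$-differentially private [10, Theorem A.1].

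Apply the two-sided case of Theorem 8 with k = 1 and η = ϵ/2. Here Δ ≤ ϵδ/20, so the repaired mechanism is (ϵ, δ)-differentially private in distribution. By Markov's inequality, its error exceeds $3\sigma\sqrt p$ with probability at most 1/9 + 2Δ < 1/4. Proposition 10 bounds the number of evaluations of f.

Part 2 is a volume argument, in the spirit of the lower bounds for pure privacy in [13]. Let $B_t$ be the ball of radius t centered at 0, and put $T_y(v)=v+(v-y)/r$.

Every $v\in B_{n-1}$ equals f(x) for some database x with n − 1 records. If $\|y-v\|\le r$, then $T_y(v)=f(x')$ for a neighbor x′ of x. Since $E_x$ works for all neighbors at once,

$$\int_{\|y-v\|\le r}G(T_y(v),y)\,dy\ \ge\ e^{-\epsilon}\,\mathbb P\big(\mathcal A(x)\in E_x,\ \|\mathcal A(x)-v\|\le r\big)\ \ge\ \tfrac12e^{-\epsilon}.$$

Integrate over $v\in B_{n-1}$ and exchange the integrals. For fixed y, the substitution $v'=T_y(v)$ has Jacobian $(1+1/r)^p$, and it maps the domain of integration into $B_n$. For each $v'\in B_n$, the function $G(v',\cdot)$ is a probability density. Therefore

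$$(1+1/r)^{-p}\,\mathrm{vol}(B_n)\ge\tfrac12e^{-\epsilon}\,\mathrm{vol}(B_{n-1}).$$

Taking logarithms gives

$$\frac1{r+1}\le\ln(1+1/r)\le\frac{\epsilon+\ln2}p+\frac1{n-1},$$

and the claim follows. ■

**Proof of Theorem 17** For part 1, let $q_{x'}(y)$ be the probability that the observer answers x′ on seeing y. Since $\sum_{x'}q_{x'}\le1$, the probability of success is at most

$$\pi\sum_{x'}\int q_{x'}\,g_{x'}\le\pi e^{k\epsilon}\int b_x\le\pi e^{k\epsilon}(1+w).$$

For part 2, let ω be a Poisson process of points (y, t, s) in $R\times(0,\infty)^2$. Its intensity is the product of the reference measure and two Lebesgue measures. We regard s as time. If $S\subset R\times(0,\infty)$ has finite positive measure, there is almost surely a unique earliest point with $(y,t)\in S$, and its position is uniform in S.

Let F(x, ω) be the y-coordinate of the earliest point over $S_x=\{(y,t):t\le g_x(y)\}$, with an arbitrary value if there is none. Then F(x, ω) has density $g_x$.

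Now fix x and put

$$S^-=\{(y,t):t\le e^{-k\epsilon}a_x(y)\},\qquad S^+=\{(y,t):t\le e^{k\epsilon}b_x(y)\}.$$

We have $S^-\subset S_{x'}\subset S^+$ for all x′ within distance k of x. If the earliest point over $S^+$ lies over $S^-$, it is the earliest point over every such $S_{x'}$, and all the outputs agree. Since $\int b_x\ge1$, this event has probability

$$e^{-2k\epsilon}\,\frac{\int a_x}{\int b_x}\ \ge\ e^{-2k\epsilon}(1-w).$$

■
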